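# Kernel Inversion to Infer Diffusion Dynamics in Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tractable inference methods for spreading processes, such as Network Infusion, summarize a process by its *diffusion kernel*, the matrix of probabilities that a source $i$ infects a node $j$. The kernel records no correlations among infected nodes. We ask whether it nevertheless determines the process. For the final state of an independent cascade on an undirected network, equivalently bond percolation, we prove that it always does. If two kernels on $n$ nodes agree entrywise within $\eta$, then the outbreak laws from every source set agree within $O(\sqrt{n^3\eta\log(n/\eta)})$ in total variation, whatever the degrees, cycles and weights. This yields a polynomial-time algorithm that learns any such process from final infected sets alone, without time stamps or source labels. Uniqueness fails for directed cascades. It also fails for snapshots of the susceptible-infected model, where a star has exactly the same kernel as a complete network although their snapshot laws are almost disjoint. For that model, uniqueness is restored when the kernel has spectral radius below $\sqrt2$.

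## 1 Introduction

An infection, a rumor or a failure that starts at one node of a network reaches a random set of other nodes. The law of this set has exponentially many entries, so practical methods work with a summary of it. The simplest summary that retains the identities of nodes is the diffusion kernel, whose $(i,j)$ entry is the probability that $j$ is infected when $i$ is the source.

Feizi, Médard, Quon, Kellis and Duffy [1] base their Network Infusion (NI) method on this summary. They approximate the kernel of the susceptible-infected (SI) model using a few disjoint paths, and score candidate sources as if nodes were infected independently. They treat several sources by combining single-source kernels. They close by proposing kernels for the susceptible-infected-recovered (SIR) model, and a framework in which the network is also inferred.

This raises a question about the kernel itself: **how much of a diffusion is lost when only its kernel is kept?** A weighted network has exactly as many parameters as its kernel has free entries, so counting does not settle the matter. Each entry mixes the direct edge with all indirect paths, and these paths overlap.

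We answer the question for SI snapshots and for the final state of SIR with a fixed infectious period, which we call a cascade.

| Model | Does the kernel determine the law of the infected set? |
|---|---|
| Cascade, undirected | Yes, with polynomial stability (Theorem 1) and in polynomial time (Theorem 2) |
| Cascade, directed | No (Theorem 3) |
| SI snapshot, even undirected | No (Theorem 4), but yes for small outbreaks (Proposition 1) |

The positive result rests on one observation. A small change of weights in an undirected network acts on the outbreak by merging pairs of clusters at signed rates. The change in any probability is at most the sum of the absolute values of these rates. The change in the kernel, measured along the change of weights, is exactly the sum of their squares. Hence the law cannot move unless the kernel moves.

The proofs are collected in the Appendix.

## 2 Problem Setup, Difficulties, and Prior Work

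This section defines the models, explains why inversion is not immediate, and reviews related work.

### 2.1 Kernel Inversion Problem Setup

Let $V$ be a set of $n\ge2$ nodes. A network assigns a nonnegative weight to each ordered pair of distinct nodes, and its edges are the pairs of positive weight. It is *undirected* if the weights are symmetric.

**Definition 1 (SI kernel).** Each edge $(i,j)$ carries an independent exponential delay of finite rate $\lambda_{i,j}$. Let $T_{i,j}$ be the least total delay of a path from $i$ to $j$. The snapshot at time $t$ from source $i$ is $V^t=\{j:T_{i,j}\le t\}$. The kernel $P(t)$ has entries $p_{i,j}(t)=\Pr[T_{i,j}\le t]$.

**Definition 2 (Cascade kernel).** Each edge $(i,j)$ has a weight $w_{i,j}\in[0,\infty]$ and is open independently with probability $1-e^{-w_{i,j}}$. The outbreak from a source set $S$ is the set of nodes reachable from $S$ by open paths. The kernel entry $q_{i,j}$ is the probability that $j$ belongs to the outbreak from $\{i\}$.

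Definition 2 is the independent cascade model [2]. It is also the final state of the dynamics of Definition 1 when each node stays infectious for a fixed period $\tau$, with $w=\tau\lambda$.

In an undirected network, exploring an outbreak tests each pair of nodes in at most one direction. We may therefore use one coin per unordered pair, which is bond percolation. We then regard $w$ and $q(w)$ as vectors indexed by the $M=\binom n2$ pairs. Let $\Pi$ be the partition of $V$ into open clusters and let $\mu_w$ be its law. The outbreak from $S$ is the union of the clusters that meet $S$. Thus a bound on the total variation distance $d_{\rm TV}(\mu_w,\mu_{w'})$ applies to all source sets at once.

### 2.2 Difficulties of Kernel Inversion

**Remark 1.** Large kernel entries need not be edges. Join two nonadjacent nodes to $m\ge5$ common neighbors by edges of probability $1/2$. Their kernel entry is $1-(3/4)^m>3/4$, while the entry of every edge is at most $3/4$.

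**Remark 2.** Individual weights cannot always be recovered stably. In a complete network with edge probabilities $1/2$, deleting an edge changes $\Pi$ with probability at most $(3/4)^{n-2}$. A stability theorem for all networks must therefore concern the law of the outbreak.

### 2.3 Prior Work

When infection times are observed, network inference leads to concave likelihoods [3], [4]. Much less is known without them. Amin, Heidari and Kearns [5] learn trees and other restricted families from passively observed seed sets and final infected sets. Hoffmann and Caramanis [6] recover the edge sets of trees and bounded-degree graphs from infection status alone. They recover weights, which may be asymmetric, from noisy infection times, at exponential cost on general graphs. Narasimhan, Parkes and Singer [7] prove polynomial sample bounds for learning influence functions from seed sets and final sets, but their polynomial-time algorithm for independent cascades uses the time steps.

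Pairwise statistics are known to determine some other models. Network deconvolution [8] inverts a linear sum over walks. Henderson's theorem [9] recovers a pair potential from pair correlations, and the Boltzmann machine rule [10] fits an Ising model by matching correlations. The last two rely on a Gibbs law for which the pairwise quantities are sufficient statistics. The cluster law $\mu_w$ is not of this form.

The closest technical antecedent comes from auction design. Dughmi, Roughgarden and Yan [11] showed that the expected rank of a random subset of a matroid is concave when inclusion probabilities are written as $1-e^{-w_e}$. For graphs, this says that the expected number of clusters is convex in $w$. Identities (3) and (4) below are their computation in this case. We use it to invert the kernel, and show that the same quadratic form controls the whole cluster law. To our knowledge, the resulting stability and learning theorems are new, as are the counterexamples.

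## 3 Main Results

We first treat undirected cascades and the associated algorithm, and then directed cascades and SI snapshots.

### 3.1 Inverting the Kernel of an Undirected Cascade

For $K\subseteq V$, let $\mu_w^K$ be the law of the partition that $\Pi$ induces on $K$.

**Theorem 1.** *Let $w,w'$ be undirected networks on $V$, with cascade kernels $q,q'$.*

*(a) If the weights are finite, then for every $K\subseteq V$,*
$$d_{\rm TV}(\mu_w^K,\mu_{w'}^K)^2\le\binom{|K|}{2}\,\langle w-w',\,q-q'\rangle .\tag{1}$$

*(b) If the total weight at each node is at most $d<\infty$ in both networks, then*
$$\|w-w'\|_2\le e^{2d}\,\|q-q'\|_2 .$$
*In particular, the kernel map is injective on networks with finite weights.*

*(c) For arbitrary weights in $[0,\infty]$, if $\|q-q'\|_\infty\le\eta$ with $0<\eta\le1$, then*
$$d_{\rm TV}(\mu_w,\mu_{w'})\le3\sqrt{n^3\,\eta\,\log_2(8n/\eta)} .$$

Thus the single-source kernel determines every multi-source kernel and every outbreak likelihood, including the correlations that NI sets aside.

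**Remark 3.** Polynomial accuracy is necessary in (c). For $\eta\le1/n$, compare the empty network with the network whose weights all equal $\eta/2$. A union bound over paths shows that the kernels differ by at most $\sum_{k\ge1}n^{k-1}(\eta/2)^k\le\eta$. The cluster laws are at distance $1-e^{-M\eta/2}$. So $\eta=o(n^{-2})$ is needed for the distance to vanish, while $\eta=o(n^{-3}/\log n)$ suffices.

### 3.2 Learning from Unlabeled Outbreaks

Suppose we observe independent outbreaks $A_1,\dots,A_N$ of an unknown undirected network $w^*\in[0,\infty]^M$. Each starts from a uniformly random source that is not revealed.

Given $0<\epsilon<1$, let $B$ be the least positive integer with $n^5B^22^{-B}\le\epsilon^2/4$. Then $B=O(\log(n/\epsilon))$. Put $\gamma=B\sqrt{3/(nN)}$. The following rule is a cascade analogue of the one in [10].

**Algorithm 1 (Kernel inversion).**

- *Step 0:* Set $w^1=0$.
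- *Step $k$, for $1\le k\le N$:* Simulate a partition $\Pi_k$ from the network $w^k$. For each pair $e$, let
$$g^k_e=\mathbf 1\{e\text{ lies in a cluster of }\Pi_k\}-\frac n{|A_k|}\mathbf 1\{e\subseteq A_k\},$$
and let $w_e^{k+1}$ be $w_e^k-\gamma g_e^k$ clipped to $[0,B]$.
- *Termination:* Output $\hat w=\frac1N\sum_{k=1}^Nw^k$.

**Theorem 2.** *For every undirected network $w^*$, if $N\ge48\,n^7B^4/\epsilon^4$, then*
$$\mathbb E\,d_{\rm TV}(\mu_{\hat w},\mu_{w^*})\le\epsilon .$$
*The algorithm uses $O(n^2N)$ arithmetic and sampling operations.*

The output is itself a network. It is trained on single-source outbreaks, and it predicts the outbreak law from every source set.

**Remark 4.** The proof uses the data only through a bounded unbiased estimate of the kernel, so one bit per outbreak is enough. Suppose we are told only whether source $i$ infected $j$, for a known uniformly random pair $\{i,j\}$. Replace the second term of $g^k$ by $M$ times this bit on that pair, and by zero elsewhere. Then $\|g^k\|_2^2\le n^4$. The same proof gives the same conclusion with $n^2$ times as many samples and step size $B\sqrt{3/(n^3N)}$.

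### 3.3 Directed Cascades

**Theorem 3.** *There are two directed networks on $13$ nodes with identical cascade kernels, and a node $s$, with the following properties. The out-neighborhoods of $s$ in the two networks are nonempty and disjoint, and the outbreaks from $s$ have different laws.*

### 3.4 SI Snapshots

In the model of [1], symmetric weights do not suffice.

**Theorem 4.** *Consider the undirected star with $m$ leaves and unit rates. Let $0<t\le1/8$ and $mt^2\ge900$. There is an undirected network on the same nodes, with every rate positive, that has exactly the same kernel $P(t)$. A leaf source infects no other node by time $t$ with probability at least $1-t$ in the star, and with probability at most $7/(mt^2)$ in the second network.*

For $t=m^{-1/3}$, the two snapshot laws are at total variation distance $1-O(m^{-1/3})$. The path-based kernel of [1] is exact on a star, so this loss of information does not come from the path approximation.

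**Remark 5.** Take all nodes except one leaf as sources. By symmetry of the rates, that leaf stays healthy with the probabilities given in Theorem 4. Hence no function of $P(t)$ can approximate all multi-source infection probabilities of all undirected networks within a fixed error below $1/2$.

The ambiguity disappears when outbreaks are small, under a condition that can be checked from the kernel.

**Proposition 1.** *If the SI kernel $P(t)$ of a network at a time $t>0$ has spectral radius less than $\sqrt2$, then no other network, directed or undirected, has this kernel at time $t$. In particular, this holds if $\mathbb E|V^t|<\sqrt2$ for every source.*

Only the constant can be improved. When $mt^2=900$, the kernel in Theorem 4 has spectral radius at most $1+t\sqrt m+mt^2/2=481$.

## 4 Discussion

For undirected cascades, a pairwise kernel is a complete description of the diffusion, and matching kernels is a valid method of network inference. For SI snapshots, even an exact kernel can confuse a tree with a complete network. A method that infers an SI network from a single observation time, as in the joint framework proposed in [1], must therefore use joint infection statistics or restrict the class of networks.

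Several questions remain. The accuracy needed in Theorem 1(c) lies between $n^{-2}$ and $n^{-3}$, up to a logarithm. The sample bound of Theorem 2 is large, and we have neither optimized it nor tested the algorithm on data. We also do not know whether the SI kernels at a bounded number of prescribed times determine every network.

## Appendix: Proofs

### A.1 Proof of Theorem 1

Let $w,w'$ be finite undirected networks. Put $v=w'-w$ and $w_r=w+rv$ for $0\le r\le1$, and write $\mathbb E_r$ for expectation under $\mu_{w_r}$. For disjoint sets $C,C'$, let $v(C,C')=\sum_{i\in C,\,j\in C'}v_{i,j}$. Define
$$\Phi(w)=\mathbb E_{\mu_w}|\Pi|,\qquad H(r)=\mathbb E_r\sum_{\{C,C'\}}v(C,C')^2,$$
where $|\Pi|$ is the number of clusters and the sum is over unordered pairs of distinct clusters of $\Pi$.

**Lemma 1.** *Let $\Pi^{C,C'}$ be $\Pi$ with $C$ and $C'$ merged. For every function $f$ on partitions,*
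$$\frac d{dr}\mathbb E_rf(\Pi)=\mathbb E_r\sum_{\{C,C'\}}v(C,C')\,\big[f(\Pi^{C,C'})-f(\Pi)\big].\tag2$$
*Consequently,*
$$\frac d{dr}\Phi(w_r)=\langle v,\,q(w_r)-\mathbf 1\rangle,\tag3$$
$$\frac d{dr}\langle v,\,q(w_r)\rangle=H(r).\tag4$$
*In particular, $\Phi$ is convex with gradient $q-\mathbf 1$.*

**Proof.** The expectation of $f$ is a polynomial in the numbers $e^{-w_e}$, so it is smooth. Increasing $w_e$ by $h$ is the same as giving $e$ an independent extra chance $1-e^{-h}$ to open. The partial derivative in $w_e$ is therefore the expected change in $f$ when the clusters of the endpoints of $e$ are merged. This change is zero if the endpoints already share a cluster. Multiplying by $v_e$ and grouping the pairs $e$ by the clusters they join gives (2).

A merger lowers $|\Pi|$ by one, which gives (3). For (4), take $f(\Pi)=\sum_ev_e\mathbf 1\{e\text{ lies in a cluster}\}$. Its expectation is $\langle v,q(w_r)\rangle$, and merging $C$ with $C'$ changes it by $v(C,C')$. Finally, (3) and (4) show that $\frac{d^2}{dr^2}\Phi(w_r)=H(r)\ge0$. ∎

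**Part (a).** Let $f$ be the indicator of an event that depends only on the partition of $K$. A term of (2) vanishes unless both clusters meet $K$, and there are at most $\binom{|K|}2$ such pairs. The Cauchy–Schwarz inequality gives
$$\Big|\frac d{dr}\mathbb E_rf\Big|\le\sqrt{\binom{|K|}2H(r)} .\tag5$$
By (4),
$$\int_0^1H(r)\,dr=\langle w'-w,\,q'-q\rangle .\tag6$$
Integrating (5) and applying Cauchy–Schwarz in $r$ proves (1).

**Part (b).** Under $w_r$, two given nodes $i,j$ are both isolated with probability at least $e^{-2d}$. When this happens, they contribute $v_{i,j}^2$ to the sum defining $H(r)$. Thus $H(r)\ge e^{-2d}\|v\|_2^2$. By (6), $e^{-2d}\|v\|_2^2\le\|v\|_2\|q-q'\|_2$, as required.

For part (c), we first replace each network by one of small total weight. The argument is in the spirit of the sampling lemma of Karger, Klein and Tarjan [12].

**Lemma 2.** *For every $w\in[0,\infty]^M$ and integer $B\ge1$, there is $\tilde w\in[0,B]^M$ with*
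$$\|\tilde w\|_1\le3nB,\qquad d_{\rm TV}(\mu_w,\mu_{\tilde w})\le2n2^{-B}.$$

**Proof.** For finite $u$, convexity gives $n=\Phi(0)\ge\Phi(u)+\langle u,\mathbf 1-q(u)\rangle$. Hence
$$\sum_{e:\,u_e<\infty}u_e\,(1-q_e(u))\le n.\tag7$$
Truncating infinite weights and passing to the limit extends (7) to all $u\in[0,\infty]^M$.

Take $u=w/B$, and call a pair $e$ *tight* if $q_e(u)\ge1/2$. Every pair with $w_e\ge B$ is tight. By (7), the pairs that are not tight have total $w$-weight at most $2nB$. Percolation with weights $w$ is the union of $B$ independent percolations with weights $u$. So under $w$, a tight pair is disconnected with probability at most $2^{-B}$.

Let $\mathcal F$ be a spanning forest of the graph of tight pairs. Set $\tilde w=B$ on $\mathcal F$, $\tilde w=0$ on the other tight pairs, and $\tilde w=w$ on all remaining pairs. Then $\tilde w\in[0,B]^M$ and $\|\tilde w\|_1\le3nB$.

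Couple the two percolations to agree on the pairs that are not tight. Let $\Pi^\circ$ be the partition generated by the open pairs among these, together with all pairs of $\mathcal F$. Under $w$, the cluster partition refines $\Pi^\circ$, and equals it if every pair of $\mathcal F$ is connected. Under $\tilde w$, it equals $\Pi^\circ$ if every pair of $\mathcal F$ is open. The two partitions therefore differ with probability at most $n2^{-B}+ne^{-B}$. ∎

**Part (c).** Apply Lemma 2 to both networks with $B=\lceil\log_2(4n/\eta)\rceil$. Each law, and hence each kernel entry, moves by at most $\eta/2$. The new kernels differ entrywise by at most $2\eta$, and the new weights differ by at most $6nB$ in $\ell_1$. Part (a) with $K=V$ gives
$$d_{\rm TV}(\mu_w,\mu_{w'})\le\eta+\sqrt{M\cdot6nB\cdot2\eta}\le\eta+\sqrt{6n^3B\eta}\le3\sqrt{n^3B\eta}.$$
Since $B\le\log_2(8n/\eta)$, the theorem follows. ∎

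### A.2 Proof of Theorem 2

Let $q^*=q(w^*)$ and define
$$F(w)=\Phi(w)+\langle w,\mathbf 1-q^*\rangle .$$
By Lemma 1, $F$ is convex with gradient $q(w)-q^*$.

A uniform source selects a cluster $C$ with probability $|C|/n$. Therefore $\frac n{|A_k|}\mathbf 1\{e\subseteq A_k\}$ has mean $q^*_e$, and the conditional mean of $g^k$ given the past is $\nabla F(w^k)$. Since $g^k$ is a difference of two nonnegative vectors,
$$\|g^k\|_2^2\le M+\binom{|A_k|}2\frac{n^2}{|A_k|^2}\le n^2 .$$

Let $\tilde w$ be given by Lemma 2 for $w^*$ and $B$, so that $\|\tilde w\|_2^2\le3nB^2$. We use the standard analysis of projected gradient descent [13]. Clipping does not increase the distance to $\tilde w$, so
$$\|w^{k+1}-\tilde w\|_2^2\le\|w^k-\tilde w\|_2^2-2\gamma\langle g^k,w^k-\tilde w\rangle+\gamma^2n^2 .$$
Taking expectations, summing over $k$, and using convexity gives
$$\mathbb EF(\hat w)-F(\tilde w)\le\frac{3nB^2}{2\gamma N}+\frac{\gamma n^2}2=\frac{\sqrt3\,n^{3/2}B}{\sqrt N}.\tag8$$

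Now fix $\hat w$, and apply Lemma 1 on the segment from $\tilde w$ to $\hat w$. Here $v=\hat w-\tilde w$ satisfies $\|v\|_1\le MB$. Put $D=\int_0^1(1-r)H(r)\,dr$. Taylor's formula gives
$$F(\hat w)-F(\tilde w)=\langle v,\,q(\tilde w)-q^*\rangle+D .$$
By Lemma 2, the inner product has absolute value at most $MB\cdot2n2^{-B}\le n^3B2^{-B}$. Together with (8) and the choice of $B$ and $N$, this yields
$$MB\,\mathbb ED\le\frac{\sqrt3\,n^{7/2}B^2}{2\sqrt N}+\frac{n^5B^22^{-B}}2\le\frac{\epsilon^2}4.\tag9$$

For an indicator $f$, we bound $|\frac d{dr}\mathbb E_rf|$ by $\sqrt{MH(r)}$ when $r\le1-2^{-B}$, using (5). On the rest of the interval we bound it by $\|v\|_1$, using (2). Since $\int_0^{1-2^{-B}}(1-r)^{-1}dr\le B$, Cauchy–Schwarz gives
$$d_{\rm TV}(\mu_{\hat w},\mu_{\tilde w})\le\sqrt{MBD}+MB2^{-B}.$$
By (9), Jensen's inequality and Lemma 2,
$$\mathbb E\,d_{\rm TV}(\mu_{\hat w},\mu_{w^*})\le\frac\epsilon2+(MB+2n)2^{-B}\le\frac\epsilon2+\frac{\epsilon^2}4\le\epsilon .$$

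Each step samples $M$ coins, finds connected components and updates $M$ weights, which takes $O(n^2)$ operations. ∎

### A.3 Proof of Theorem 3

Take layers $L_1,L_2,L_3,L_4$ of sizes $2,6,2,2$. For $k=1,2,3$, every node of $L_k$ has an edge of probability $1$ to every node of $L_{k+1}$. Add a perfect matching directed from $L_4$ to $L_1$, whose two edges have probability $1/2$.

The thirteenth node $s$ has no incoming edges. Its edges to the nodes of $L_2$, $L_3$ and $L_4$ are *closed* with probabilities $x$, $y$ and $z$, respectively, and it has no edges to $L_1$. Only the row of $s$ in the kernel depends on $(x,y,z)$.

Let $c=x^6y^2$ be the probability that $s$ has no open edge to $L_2\cup L_3$. In that case $L_1$ stays entirely healthy with probability $(1+z)^2/4$. Otherwise all of $L_4$ is infected, and $L_1$ stays entirely healthy with probability $1/4$. Hence a given node of $L_2$, $L_3$ or $L_4$ stays healthy with respective probability
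$$\frac{x-c+c(1+z)^2}4,\qquad\frac{x^6y-c+c(1+z)^2}4,\qquad\frac{cz(1+z)}2.\tag{10}$$
A node of $L_1$ is infected with half the probability of its partner in $L_4$. So (10) determines the row of $s$.

Let $Q(b)=b(1+b)^2/(1+3b)$. We claim that some $b\in(0,1)$ satisfies
$$(1-b+Q(b))^6=Q(b).\tag{11}$$
At $b=0$ the left side is larger. At $b=1$ both sides equal $1$, with derivatives $3/2$ on the left and $5/4$ on the right. So the left side is smaller just below $1$, which proves the claim.

Fix such a $b$. The two networks are given by
$$(x,y,z)=(1,\,b,\,1)\qquad\text{and}\qquad(x,y,z)=\Big(1-b+Q(b),\ 1,\ \frac{2b}{1+b}\Big).$$
In the second, $x=1-b^2(1-b)/(1+3b)$ and $z$ both lie in $(0,1)$. By (11) we have $c=Q(b)$ there, and so
$$x-c=1-b,\qquad c(1+z)^2=b+3b^2,\qquad cz(1+z)=2b^2 .$$
In both networks, the three numbers in (10) are therefore $(1+3b^2)/4$, $(b+3b^2)/4$ and $b^2$. The kernels agree.

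The out-neighborhood of $s$ is $L_3$ in the first network and $L_2\cup L_4$ in the second. The outbreak equals $\{s\}$ with probability $cz^2$. This is $b^2$ in the first network and $4b^3/(1+3b)<b^2$ in the second. ∎

### A.4 Proof of Theorem 4

Rescale time so that the observation is made at time $1$ and the star has rate $t$. Consider the networks with rate $a$ between the hub and each leaf, and rate $z/m$ between any two leaves. Their kernels are symmetric and have two off-diagonal values: $\alpha(a,z)$ between the hub and a leaf, and $\beta(a,z)$ between two leaves. For the star,
$$\alpha(t,0)=1-e^{-t},\qquad\beta(t,0)=\int_0^tue^{-u}\,du>\frac{t^2}3 .$$

*Matching the hub entries.* Delete the hub, and let $N(r)$ be the number of leaves infected by time $r$ from one leaf. Put $I=\int_0^1N(r)\,dr\ge1$. Conditioning on the delays among the leaves gives
$$\alpha(a,z)=1-\mathbb Ee^{-aI}.$$
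This is jointly continuous, and it increases strictly from $0$ to $1$ as a function of $a$. So there is a unique $a(z)>0$ with $\alpha(a(z),z)=1-e^{-t}$, and $a(z)$ is continuous.

*A network whose leaf entries are too small.* Take $z=z_0:=\ln(mt^2/6)>5$, and put $g=(e^z-1)/z>29$. The process $N$ increases at rate $zN(m-N)/m$. It is dominated by a Yule process of rate $z$, so $\mathbb EN(r)^2\le2e^{2zr}$. Consequently
$$\frac d{dr}\mathbb EN(r)\ge z\,\mathbb EN(r)-\frac{2z}me^{2zr},$$
which integrates to $\mathbb EN(r)\ge e^{zr}(1-2e^z/m)\ge0.99\,e^{zr}$ for $r\le1$. Thus $\mathbb EI\ge0.99\,g$, and Minkowski's inequality gives $\mathbb EI^2\le2g^2$. Using $1-e^{-u}\ge u-u^2/2$, we obtain
$$\alpha(2t/g,\,z_0)\ge1.98\,t-4t^2>t>1-e^{-t}.$$
Hence $a(z_0)<2t/g$.

A simple path with rates $\lambda_1,\dots,\lambda_k$ has total delay at most $1$ with probability at most $\lambda_1\cdots\lambda_k/k!$. Between two given leaves, at most $m^{k-1}$ paths have $k$ edges and avoid the hub. At most $(k+1)m^k$ paths pass through the hub and have $k$ edges between leaves. A union bound gives
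$$\beta(a,z)\le\frac1m\sum_{k\ge1}\frac{z^k}{k!}+a^2\sum_{k\ge0}\frac{(k+1)z^k}{(k+2)!}\le\frac{e^z}m+a^2\,\frac{e^z-1}z .$$
Therefore
$$\beta(a(z_0),z_0)\le\frac{t^2}6+\frac{4t^2}{29}<\frac{t^2}3<\beta(t,0).$$

*Matching the leaf entries.* As $z\to\infty$, we have $\beta(a(z),z)\ge1-e^{-z/m}\to1$. By continuity, some $z_1>z_0$ satisfies $\beta(a(z_1),z_1)=\beta(t,0)$. The network with parameters $(a(z_1),z_1)$ has all rates positive and has the kernel of the star.

In the star, a leaf source infects nobody with probability $e^{-t}\ge1-t$. In the second network this probability is at most
$$e^{-z_0(m-1)/m}=\frac6{mt^2}\,e^{z_0/m}\le\frac7{mt^2},$$
since $z_0/m\le t^2/6\le1/384$. ∎

### A.5 Proof of Proposition 1

Rescale so that $t=1$. For $i\ne j$, let $h_{i,j}(\lambda)=-\ln(1-p_{i,j})$. This is nondecreasing in every rate. Also $\partial h_{i,j}/\partial\lambda_{i,j}=1$, because the direct edge belongs to no other simple path from $i$ to $j$. We claim that
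$$\frac{\partial h_{i,j}}{\partial\lambda_{a,b}}\le p_{i,a}\,p_{b,j}.\tag{12}$$

The infected set $V^u$ from source $i$ is a finite Markov chain whose generator is linear in $\lambda$. Let $f_u(S)$ be the probability that the source set $S$ infects $j$ within time $1-u$. Differentiating the matrix exponential gives
$$\frac{\partial p_{i,j}}{\partial\lambda_{a,b}}=\int_0^1\mathbb E\Big[\mathbf 1\{a\in V^u\}\big(f_u(V^u\cup\{b\})-f_u(V^u)\big)\Big]du .$$
Harris's inequality [14] states that an increasing event and a decreasing event of independent variables are nonpositively correlated. It gives
$$f_u(S\cup\{b\})-f_u(S)=\Pr\Big[T_{b,j}\le1-u<\min_{s\in S}T_{s,j}\Big]\le p_{b,j}\,(1-f_u(S)).$$
By the Markov property and a second use of Harris's inequality, the integrand is at most
$$p_{b,j}\Pr[T_{i,a}\le u,\ T_{i,j}>1]\le p_{b,j}\,p_{i,a}\,(1-p_{i,j}).$$
This proves (12).

Suppose $\lambda$ and $\lambda'$ have the same kernel $P$. Let $\lambda^0$ be their entrywise minimum, and put $X=\lambda-\lambda^0$ and $Y=\lambda'-\lambda^0$. We regard $X$, $Y$ and $h$ as matrices with zero diagonal. On the segments from $\lambda^0$ to $\lambda$ and to $\lambda'$, the kernel is entrywise at most $P$. Integrating along these segments gives, entrywise,
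$$X\le h(\lambda)-h(\lambda^0)=h(\lambda')-h(\lambda^0)\le PYP .$$
Also $Y\le PYP$, since $P$ is nonnegative with unit diagonal. The supports of $X$ and $Y$ are disjoint, so $Z:=X+Y$ satisfies $Z\le PYP$. By symmetry $Z\le PXP$, and adding gives $2Z\le PZP$.

Iterating, we get $0\le Z\le2^{-k}P^kZP^k$ for every $k$. The right side tends to zero when the spectral radius of $P$ is below $\sqrt2$. Hence $Z=0$ and $\lambda=\lambda'$. Finally, the spectral radius is at most the largest row sum of $P$, which is the largest value of $\mathbb E|V^t|$ over sources. ∎
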